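# A bang-bang theorem with finitely many chattering lines for linear analytic Goursat-Volterra systems.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Goursat-Volterra systems that are linear in the state, have real-analytic data, and are driven by three controls $u_1(s)$, $u_2(t)$, $u_{12}(s,t)$. Each of $u_1,u_2$ ranges over a finite set or enters affinely from a polytope, and $u_{12}$ ranges over a compact subanalytic set. Piecewise continuous controls do not suffice: we give a scalar polynomial example in which every optimal control chatters. We prove that every attainable terminal state is nevertheless attained by bang-bang controls $u_1,u_2$ whose switchings accumulate at only finitely many points, with $u_{12}$ a piecewise analytic function of $(s,t,u_1,u_2)$. This fails if $u_1$ may enter nonlinearly from an interval.

## 1. Introduction.

A basic fact about linear ordinary differential equations with analytic coefficients and a polyhedral control set is that every attainable state is attained by a bang-bang control with finitely many switchings [H, L, HH]. Infinitely many switchings are forced only in other problems, such as Fuller's problem with a quadratic cost [F, ZB].

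Belbas [B] introduced Goursat-Volterra systems, in which controls $u_1(s),u_2(t)$ of one variable act together with a distributed control $u_{12}(s,t)$. He suggested, by analogy with ordinary differential equations, that optimal controls may turn out to be piecewise continuous, and he stated his extremum principles at points of continuity. We ask whether the analogy holds in the most favorable case, that of linear analytic systems. The answer is given in the following table.

| **Linear analytic system** | **Switchings needed to reach all attainable states** |
|---|---|
| (1). Ordinary differential equations, polyhedral control set. | Finitely many [H, L, HH]. |
| (2). Goursat-Volterra, one of the three controls absent. | Finitely many (Theorem 4.1). |
| (3). Goursat-Volterra, all three controls. | Possibly infinitely many (Theorem 5.1), but with only finitely many accumulation points (Theorem 4.1). |
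| (4). As in (3), with $u_1$ entering nonlinearly from an interval. | Possibly infinitely many accumulation points (Theorem 5.2). |

**Table 1.1.** In (2) and (3), each of $u_1,u_2$ ranges over a finite set or enters affinely from a polytope, and the switchings are those of $u_1,u_2$.

For linear Goursat-Darboux equations, a bang-bang principle with measurable controls is proved in [I], and existence without convexity in [T]. For nonlinear ordinary differential equations with one input, [S] gives regularity on an open dense set in the analytic case, and [BS] shows that, for generic systems, switchings accumulate only to finite order. We know of no earlier result on the switching structure in case (3). Our theorem needs no genericity or normality assumption, and it covers the whole attainable set.

The difficulty is that the attainable set is not convex. For example, $(\int u_1,\int u_2,\iint u_1u_2)$ ranges over a saddle surface. The classical induction on faces is therefore not enough. Moreover, the switching curves of $u_{12}$ carry the singularities of $u_2$ to the switching function of $u_1$, and back again, so these functions are not piecewise analytic. We use joint second-order variations of $u_1$ and $u_2$ instead. Second variations with respect to switching times go back to [AG], and second-order open mapping arguments are used in [AS].

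## 2. The control problem.

Let $Q:=[0,A]\times[0,B]$. A control is a triple of Borel functions $u_1(s)\in U_1$, $u_2(t)\in U_2$, $u_{12}(s,t)\in U_{12}$, and we write $u(s,t):=(u_1(s),u_2(t),u_{12}(s,t))$. As in section 7 of [B], the values at $s=A$ and $t=B$ are treated as independent controls. The state $y(s,t)\in\mathbb R^n$ solves

$$\begin{aligned}y(s,t)={}&b_0(s,t,u(s,t))+\int_0^s[K_1(s,t,\sigma)y(\sigma,t)+b_1(s,t,\sigma,u(\sigma,t))]d\sigma\\&+\int_0^t[K_2(s,t,\tau)y(s,\tau)+b_2(s,t,\tau,u(s,\tau))]d\tau\\&+\int_0^s\!\int_0^t[K_{12}(s,t,\sigma,\tau)y(\sigma,\tau)+b_{12}(s,t,\sigma,\tau,u(\sigma,\tau))]d\tau d\sigma\end{aligned}\qquad\text{--- (2.1)}$$

We use the following conditions.

(i). $U_1,U_2,U_{12}$ are nonempty compact subanalytic sets.

(ii). The functions $K$ and $b$ are real-analytic in neighborhoods of their compact domains.

(iii). Each of $U_1,U_2$ is a finite set or a convex polytope. In the second case, the functions $b$ are affine in that control when the other arguments are fixed. ///

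The points of the finite set, or the vertices of the polytope, are called *modes*. The cost functional is

$$\begin{aligned}J:={}&F_0(y(A,B),u(A,B))+\int_0^AF_1(s,y(s,B),u(s,B))ds\\&+\int_0^BF_2(t,y(A,t),u(A,t))dt+\iint_QF_{12}(s,t,y(s,t),u(s,t))dtds\end{aligned}\qquad\text{--- (2.2)}$$

Here $F_0$ is lower semicontinuous. Each integrand is analytic and affine in $y$, with coefficients of $y$ that do not depend on the control.

A closed subset of an interval is *sparse* if it has finitely many accumulation points. A finite-valued function is *sparsely switching* if it is constant on each component of the complement of a sparse set.

"Subanalytic" will always mean globally subanalytic. We recall the facts that we need. For (S1) and (S2), see [DM]. The last part of (S3) is Puiseux's theorem with parameters [P].

(S1). Polynomials, and restrictions of analytic functions to compact subanalytic sets, are subanalytic. The class is closed under Boolean operations and quantification over real variables. A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic subset of the line is a finite union of points and intervals, and a subanalytic function of one variable is piecewise analytic and monotone.

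(S2). A bounded subanalytic plane set with empty interior, in particular the boundary of a bounded subanalytic set, is a finite disjoint union of points, open horizontal and vertical segments, and graphs of strictly monotone analytic functions on open intervals. We call the coordinates of these points, and of the ends of these arcs, *critical*.

(S3). A bounded subanalytic function $G$ on $Q$ is analytic outside a closed set $\Gamma\supset\partial Q$ of the type (S2). There is a finite set $Z$, containing the critical abscissae, with the following property. Near each point of $\Gamma$ with abscissa outside $Z$, the set $\Gamma$ is an analytic graph $t=\gamma(s)$, and on either side of it $G$ is a function of $(s,|t-\gamma(s)|^{1/p})$, for some integer $p$, which is analytic up to and including the graph. The same holds, with a finite set $Z'$, when $s$ and $t$ are interchanged.

(L). For a finite nonatomic measure and a bounded Borel function $h$ with values in $\mathbb R^n$, the integrals of $h(x,w(x))$, over the measurable selections $w$ of a Borel multifunction, form a convex set. This set is compact if the multifunction has compact values and $h$ is continuous in $w$ [A].

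By (L), randomized selections produce no further integrals. Indeed, a randomized selection can be written as $w(x,\omega)$, and the mean of a bounded random vector with values in a convex subset of $\mathbb R^n$ lies in that subset.

## 3. Representation of the terminal state.

In this section we assume only (i) and (ii).

<u>Lemma 3.1.</u> There are analytic functions $H_0,H_1,H_2,H_{12}$ such that

$$\begin{aligned}y(A,B)={}&H_0(u(A,B))+\int_0^AH_1(s,u(s,B))ds\\&+\int_0^BH_2(t,u(A,t))dt+\iint_QH_{12}(s,t,u(s,t))dtds\end{aligned}\qquad\text{--- (3.1)}$$

Proof: Let $z$ be the right-hand side of (2.1) with $y=0$. By [B, Theorem 5.3],

$$y(A,B)=z(A,B)+\int_0^AR_1(A,B,s)z(s,B)ds+\int_0^BR_2(A,B,t)z(A,t)dt+\iint_QR_{12}(A,B,s,t)z(s,t)dtds,$$

where $R$ is the resolvent of $K$.

The kernels $K$ are bounded and holomorphic on the product of small complex neighborhoods, in the maximum norm, of the triangles $0\le\sigma\le s\le A$ and $0\le\tau\le t\le B$. If such a neighborhood contains $(s,\sigma)$, it contains $(s,\sigma_1)$ and $(\sigma_1,\sigma)$ for every $\sigma_1$ on the segment from $\sigma$ to $s$. The iterated kernels, computed along segments, are therefore holomorphic. They satisfy the estimates of [B, Lemmas 5.1 and 5.2], with $|s-\sigma|$ and $|t-\tau|$. Thus $R$ is analytic. Substituting for $z$ and changing the order of integration gives (3.1). ///

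<u>Lemma 3.2.</u> The set of attainable pairs $(y(A,B),u(A,B))$ is compact.

Proof: Formula (3.1) is the integral of a bounded function, continuous in $u$, against $(ds+\delta_A)\otimes(dt+\delta_B)$. From any sequence of controls, extract a subsequence along which $u(A,B)$ converges and $u_1,u_2,u$ converge as Young measures.

Testing against products $f(s,u_1)g(t,u_2)$ shows that the limit has the form $\mu_s(da)\nu_t(db)\kappa_{s,t,a,b}(dw)$. It is a point mass at $(A,B)$. By (L), we can replace first $\mu$, then $\nu$, and then $\kappa$ by ordinary controls, without changing the integral or the values at $(A,B)$. ///

The next lemma is a form of the Halkin-Hendricks theorem [HH].

<u>Lemma 3.3.</u> Let $X$ be a bounded subanalytic set, with a finite Borel measure for which the level sets of the coordinate $x_1$ are null. Let $W$ be compact and subanalytic. Let $h:X\times W\to\mathbb R^n$ be bounded, subanalytic, and continuous in $w$. Then every value $z$ of $\int h(x,w(x))$ is produced by a subanalytic function $w$.

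Proof: For a subanalytic multifunction $W(\cdot)$ with nonempty compact values in $W$, let $\mathcal R(W(\cdot))$ be the compact convex set in (L). Choose $W(\cdot)$ so that this set contains $z$ and has the least possible dimension. Let $w_0$ be a subanalytic selection. If the dimension is zero, $w_0$ produces $z$.

Otherwise, let $W_\theta(x)$ be $\{w_0(x)\}$ for $x_1\le\theta$, and $W(x)$ elsewhere. The sets $\mathcal R(W_\theta)$ decrease continuously to a point, which is not $z$, by minimality. Take the last $\theta$ for which $z\in\mathcal R(W_\theta)$. Then $z$ is not interior to $\mathcal R(W_\theta)$ relative to the affine hull of $\mathcal R(W(\cdot))$.

Hence a linear functional $\lambda$, nonconstant on that hull, attains its maximum over $\mathcal R(W_\theta)$ at $z$. Replace $W_\theta(x)$ by its subset of maximizers of $\lambda\cdot h(x,\cdot)$. This retains $z$ and lowers the dimension, a contradiction. ///

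## 4. Bang-bang principles.

<u>Theorem 4.1.</u> Assume (i), (ii), (iii). For every control $u$ there is a control $\tilde u$, with the same values of $y(A,B)$, $u(A,B)$ and $J$, such that:

(a) $\tilde u_1,\tilde u_2$ are sparsely switching, and their values on $[0,A)$, $[0,B)$ are modes;

(b) $\tilde u_{12}(s,t)=c(s,t,\tilde u_1(s),\tilde u_2(t))$ for a subanalytic function $c$.

If one of $U_1,U_2,U_{12}$ is a single point, then $\tilde u_1,\tilde u_2$ can be taken with finitely many switchings.

Consequently, if a closed target for $y(A,B)$ can be reached, then $J$ has a minimizer of the form (a), (b) among the controls that reach it.

Thus there are finitely many horizontal and vertical lines such that $\tilde u$ is piecewise analytic on every closed rectangle that avoids them. The substance of the theorem is the following bilinear counterpart of Lemma 3.3, which is proved in section 6.

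<u>Theorem 4.2.</u> Let $U,V$ be finite sets, and let $G:Q\times U\times V\to\mathbb R^n$ be bounded and subanalytic. Set

$$\Phi(u,v):=\iint_QG(s,t,u(s),v(t))\,dtds\qquad\text{--- (4.1)}$$

Every value that $\Phi$ takes on measurable functions $u:[0,A]\to U$, $v:[0,B]\to V$ is also taken on sparsely switching functions.

Proof of Theorem 4.1: The sum of the integrals in (2.2) is the terminal value of one more state component of the type (2.1). It is therefore enough to preserve $y(A,B)$ and $u(A,B)$. We keep $u(A,B)$ fixed throughout.

A point of a polytope is a mean of vertices. By (iii) and (L), we can make first $u_1$, and then $u_2$, take only modes on $[0,A)$ and $[0,B)$.

Next, apply Lemma 3.3 to the image of Lebesgue measure under $(s,t)\mapsto(s,t,u_1(s),u_2(t))$, and likewise to the two single integrals in (3.1). This replaces $u_{12}$ by a subanalytic feedback $c$, as in (b). With $c$ fixed, (3.1) is a constant plus an expression (4.1); the single integrals are absorbed by dividing their integrands by $B$ and $A$. Theorem 4.2 now gives (a). The existence of a minimizer follows from Lemma 3.2.

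If $U_{12}$ is a point, then $G$ is analytic. We apply Lemma 3.3 to $u_1$ with $u_2$ fixed, and then to $u_2$. If $U_2$ is a point, then $\int_0^BG\,dt$ is a polynomial in subanalytic functions of $s$ and their logarithms [CLR]. It thus belongs to the structure $\mathbb R_{\rm an,exp}$, which also has the properties (S1) [DM]. The proof of Lemma 3.3 applies in that structure and gives a step function $u_1$. The remaining case is symmetric. ///

## 5. Chattering cannot be avoided.

Let $A=B=1$, and define

$$p(s,t,a,b,w):=w_1[3(t-s)a-(s+t)b]+w_2[2(t-s)a+(s+t)b]\qquad\text{--- (5.1)}$$

<u>Theorem 5.1.</u> Consider the problem of maximizing $y(1,1)$ for

$$y_{st}=p(s,t,u_1(s),u_2(t),u_{12}(s,t)),\qquad y(s,0)=y(0,t)=0,$$

with $U_1=U_2=[-1,1]$ and $U_{12}=[-1,1]^2$. Optimal controls exist. For every optimal control, each of $u_1,u_2$ takes both values $\pm1$ on sets of positive measure in every interval $(0,\delta)$.

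Proof: Existence follows from Lemma 3.2. Maximization over $w$ reduces the problem to maximizing $\iint P(s,t,u_1(s),u_2(t))$, where

$$P(s,t,a,b)=\max\{5|t-s||a|,\ |(t-s)a-2(s+t)b|\}.$$

For almost every $s$, the value $u_1(s)$ maximizes the convex function $a\mapsto\int P(s,t,a,u_2(t))dt$. This function is not constant for $s>0$, because $P(s,t,1,b)+P(s,t,-1,b)>2P(s,t,0,b)$ for $t$ near $0$. Hence $|u_1|=1$ almost everywhere. The corresponding strict inequality in $b$ holds for $s$ near $t>0$, so $|u_2|=1$ almost everywhere.

For $a,b=\pm1$ we can write $P=P_0(s,t)-ab\,k(s,t)$, where

$$2k(s,t)=\max\{5|t-s|,|3t+s|\}-\max\{5|t-s|,|t+3s|\}\qquad\text{--- (5.2)}$$

Thus $k(t,s)=-k(s,t)$, and $k=\max\{0,\min(t-s,3s-t)\}$ for $t\ge s$. In particular, $k$ vanishes outside the sector $s/3<t<3s$. For $s,t\le1/3$,

$$\int_0^1k(s,\tau)d\tau=s^2-\tfrac16s^2=\tfrac56s^2,\qquad\int_0^1k(\sigma,t)d\sigma=-\tfrac56t^2\qquad\text{--- (5.3)}$$

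Put $\varphi(s):=\int k(s,t)u_2(t)dt$ and $\psi(t):=\int k(s,t)u_1(s)ds$. Optimality gives $u_1=-\operatorname{sgn}\varphi$ and $u_2=-\operatorname{sgn}\psi$, almost everywhere on the sets where these functions are nonzero.

By (5.3), if $u_2$ equals a constant $b$ near $0$, then $u_1=-b$ near $0$. If $u_1$ equals a constant $a$ near $0$, then $u_2=a$ near $0$. Together, these implications exclude both possibilities. ///

Any finite number of accumulation points can be forced. The function (5.2) vanishes when $st\le0$, so with $U_1=U_2=\{-1,1\}$ the argument applies to $p(s-s_0,t-t_0,\cdot)$ for any $s_0,t_0\in[0,1)$. One then adds finitely many such translates, with independent controls.

We next show that condition (iii), and the linearity of the running cost, cannot be omitted.

<u>Theorem 5.2.</u> (a). There is a polynomial system (2.1), with $U_2,U_{12}$ finite and $U_1=\{-1,1\}^2\times[0,1]$, and an attainable terminal state, such that the essential discontinuities of $u_1$ have infinitely many accumulation points for every control that attains this state.

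(b). Every Borel function $u^*:[0,1]\to\{-1,1\}$ is, up to null sets, the unique optimal control for a system satisfying (i), (ii), (iii), with an analytic running cost that is quadratic in the state.

Proof: (a). We first note that, in Theorem 5.1, the continuous function $\varphi$ takes both signs in every interval $(0,\delta)$. Otherwise $u_1$ could be made constant there without loss of optimality.

The function $P_0$ is piecewise linear, with breaks at $t/s=\frac13,\frac12,2,3$. Hence $\int_0^1P_0\,dt$ agrees with a polynomial $q(s)$ for $s\le1/3$. Write $u_1=(a,\bar a,r)$, $u_2=b\in\{-1,1\}$, $u_{12}=(w,\bar w)\in\{-1,1\}^4$, and take, with zero boundary values,

$$y_{st}=\big(p(s,t,a,b,w),\ \ 2r[p(s,t,a,b,w)-q(s)]-r^2,\ \ p(r,t,\bar a,b,\bar w)\big).$$

By Lemma 3.2, the attainable set has a lexicographic maximum. Consider a control that attains it. Then $(a,b,w)$ is optimal for the problem of Theorem 5.1, so the first integrand has $t$-integral $q(s)+|\varphi(s)|$ for almost every $s<1/3$. Maximality of the second component gives $r(s)=|\varphi(s)|$ there. Maximality of the third gives

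$$\bar a(s)=-\operatorname{sgn}\varphi(|\varphi(s)|)$$

for almost every $s<1/3$ at which the right-hand side is nonzero. Every endpoint in $(0,1/3)$ of a component of $\{\varphi\ne0\}$ is therefore an accumulation point of essential discontinuities of $\bar a$. There are infinitely many such endpoints.

(b). Take $y(s,t)=\int_0^s[t\,y(\sigma,t)+u_1(\sigma)]d\sigma$ and $J=\int_0^1(y(1,t)-g(t))^2dt$, where $g(t):=\int_0^1e^{t(1-\sigma)}u^*(\sigma)d\sigma$. The assertion follows from the injectivity of the Laplace transform. ///

## 6. Proof of the bilinear bang-bang principle.

We prove Theorem 4.2 in four parts.

Part I: definition of a subspace $D\subset\mathbb R^n$ by means of the second variation.

Part II: construction of variations that move $\Phi$ in all directions of $D$.

Part III: proof that, in the directions orthogonal to $D$, the kernel has finite rank on a suitable class of controls.

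Part IV: completion of the proof by a fixed point argument.

The measurable functions $u,v$ are fixed throughout. Every object defined for $s$ and $u$ has a counterpart for $t$ and $v$, which we mark with a prime. We identify $U,V$ with the vertices of the standard simplices in $\mathbb R^U,\mathbb R^V$, and extend $G$ and $\Phi$ bilinearly. The sets $\Gamma,Z,Z'$ are those of (S3).

### Part I.

A *weight* is a function $w:[0,A]\to[1,\infty)$ that is locally bounded outside a finite set. A bounded function on $[0,A]$ is *moderate* if every point outside a finite set has an adjacent open interval on each side on which the function is subanalytic and Lipschitz.

Moderate functions form an algebra, which contains the bounded subanalytic functions and the sparsely switching functions. A compact interval that avoids the finite set is a finite union of points and of intervals of the kind just described. Hence, outside a suitable sparse set, a moderate function has locally constant sign ($+$, $-$ or $0$) and is locally Lipschitz, with local Lipschitz constant bounded by a weight.

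<u>Lemma 6.1.</u> For bounded measurable $\nu$, the function $\varphi_\nu(s,a):=\int_0^BG(s,t,a,\nu(t))dt$ is locally Lipschitz outside $Z$. If $\nu$ is sparsely switching, then $\varphi_\nu(\cdot,a)$ is moderate.

Proof: Over a neighborhood of $s_0\notin Z$, the set $\Gamma$ consists of analytic graphs $\gamma_l$. By (S3), $|\partial_sG|$ is at most a constant times $\sum_l|t-\gamma_l(s)|^{1/p-1}$, which has bounded integral in $t$. The segment $[s,\bar s]\times\{t\}$ meets $\Gamma$ only for $t$ in a set of measure $O(|s-\bar s|)$. This proves the first assertion.

For the second, we also exclude the finitely many $s_0$ at which a strictly monotone arc of $\Gamma$ reaches an accumulation point of the switchings of $\nu$. Split the integral into small intervals around the points $t_l=\gamma_l(s_0)$, and a remainder. The remainder, and the parts belonging to constant $\gamma_l$, are analytic near $s_0$.

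For the other $\gamma_l$, the function $\nu$ is constant on each side of $t_l$. Integration of (S3) then gives, on each side of $s_0$, an analytic function of $(s,|\gamma_l(s)-t_l|^{1/p})$, which is subanalytic. ///

A *frame* is a pair of sparse sets $E\supset Z$, $E'\supset Z'$. A *refinement* of a frame is obtained by enlarging these sets. The components of $[0,A]\setminus E$ are *cells*. A mode is *present* on an interval if $u$ equals it on a subset of positive measure.

Let $\mathcal U$ be the set of measurable simplex-valued functions $\mu$ that, on each cell, use only the modes present there. It is convex, it contains $u$, and it shrinks under refinement.

Let $X_a$ be the support of Lebesgue measure restricted to $\{u=a\}$. A *switch* is a triple $i=(s_i,a,\bar a)$ with $a\ne\bar a$ and $s_i\in(X_a\cap X_{\bar a})\setminus E$. Its *direction* is $d_i:=\bar a-a$. The closed sets $X_a$ cover $[0,A]$, so connectedness gives the following.

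(C). If $a,\bar a$ are present on an interval disjoint from $E$, then $\bar a-a$ is a sum of fewer than $|U|$ directions of switches in that interval.

Let $M$ be the space of finitely supported real functions on the set of switches. We define

$$S(m,m'):=\sum_{i,j}m_im'_j\,G(s_i,t_j,d_i,d'_j),\qquad\|m\|_w^2:=\sum_iw(s_i)m_i^2\qquad\text{--- (6.1)}$$

A *test* consists of two weights $w,w'$ and two linear subspaces $M_0\subset M$, $M_0'\subset M'$ of finite codimension. A pair $(m,m')$ *passes* the test if $m\in M_0$, $m'\in M_0'$, $\|m\|_w\le1$ and $\|m'\|_{w'}\le1$. Any finitely many tests are implied by a single test. We set

$$D:=\bigcap_{\text{tests}}\overline{\{S(m,m'):(m,m')\text{ passes the test}\}}\qquad\text{--- (6.2)}$$

<u>Lemma 6.2.</u> The set $D$ is a linear subspace, and it does not increase under refinement. Let $\pi$ be the orthogonal projection onto $D^\perp$. There is a test for which $\pi S$ is a bounded bilinear map on $M_0\times M_0'$.

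Proof: Rescaling the weights shows that $D$ is closed under scalar multiplication, and that the pairs in (6.2) may be taken with arbitrarily small norms.

Once a pair $(m,m')$ has been chosen, we can require of a second pair $(\tilde m,\tilde m')$ that $S(m,\tilde m')=S(\tilde m,m')=0$, since these conditions have finite codimension. We call two such pairs *orthogonal*. On the sum of orthogonal pairs the values of $S$ add, so $D$ is closed under addition. Under refinement $M,M'$ are replaced by subspaces, to which every test restricts; hence $D$ does not increase.

Suppose that $\pi S$ is unbounded for every test. By scaling, every test is then passed by a pair with $|\pi S|=1$. By compactness, there is one unit vector $z\in D^\perp$ that is approximated by values of $\pi S$ for all tests.

Given a test, choose a pair of small norms with $\pi S$ close to $z$. Add to it an orthogonal pair of small norms that nearly cancels the $D$-component of $S$. The sum passes the test, and its value of $S$ is close to $z$. Thus $z\in D$, a contradiction. ///

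This concludes Part I.

### Part II.

By a *moderate functional* we mean a map $\ell(\mu)=\int_0^A\sum_ag(s,a)\mu_a(s)ds$, with values in a finite-dimensional space, whose coefficients $g(\cdot,a)$ are moderate.

<u>Lemma 6.3.</u> Let $\ell,\ell'$ be moderate functionals whose coefficients are locally Lipschitz outside $E,E'$. Set $\Psi(\mu,\nu):=(\Phi(\mu,\nu),\ell(\mu),\ell'(\nu))$. Let $\rho,\eta>0$. For all small $\varepsilon>0$, there are $\nu_*\in\mathcal U'$ and an $L^1$-continuous family $\mu_\theta\in\mathcal U$, indexed by $\theta\in D$, $|\theta|\le\rho$, such that

$$|\Psi(\mu_\theta,\nu_*)-\Psi(u,v)-\varepsilon^2(\theta,0,0)|\le\eta\varepsilon^2\qquad\text{--- (6.3)}$$

Proof: Put $\phi:=(\varphi_v,g)$, extended linearly in the mode. Choose a weight $w$ such that $\phi$ is $w(s)$-Lipschitz near every $s\notin E$. Let $e_i:=\phi(s_i,d_i)$, let $L$ be the span of all the $e_i$, and let $N:=|U|$.

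*Step 1: one switch.* Fix $i=(s_i,a,\bar a)$. For small $h>0$ we construct a vector $e_i^h\in L$ and functions $p=p_i^h(x;\cdot)$, $|x|\le h$, depending continuously on $x$. As $h\to0$, the vector $e_i^h$ tends to $e_i$ and the supports shrink to $s_i$. Moreover,

$$\begin{gathered}u+N^2p\in\mathcal U,\qquad\int p=xd_i,\qquad\int|p|\le c|x|,\\\Big|\int\phi(s,p(s))ds-xe_i^h\Big|\le c\,w(s_i)h^2,\end{gathered}\qquad\text{--- (6.4)}$$

where $c$ depends only on $N$.

Divide the line into intervals of length $N^3h$. Label each interval near $s_i$ with a mode that $u$ takes most often there; this mode occupies measure at least $N^2h$. The sets $\{u=a\}$ and $\{u=\bar a\}$ have density points arbitrarily close to $s_i$. Hence there are intervals labelled $a$ and $\bar a$ at distance $o(1)$ from $s_i$.

Read the labels between these two intervals and erase loops. This gives distinct modes $a=a_0,a_1,\dots,a_r=\bar a$ such that $a_{l-1},a_l$ label adjacent intervals $I_l,\bar I_l$. Let $\chi_l$ and $\bar\chi_l$ be the indicators of $I_l\cap\{u=a_{l-1}\}$ and $\bar I_l\cap\{u=a_l\}$, normalized to have integral $1$. Set

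$$p:=x\sum_l\chi_l\,(a_l-a_{l-1})\ \ (x\ge0),\qquad p:=x\sum_l\bar\chi_l\,(a_l-a_{l-1})\ \ (x\le0).$$

In each sum the supports are disjoint, and the first three properties in (6.4) follow.

By (C), each $a_l-a_{l-1}$ is a sum of fewer than $N$ directions of switches in $I_l\cup\bar I_l$. Let $e_i^h$ be the sum, over all $l$, of the vectors $e$ of these switches. The Lipschitz bound for $\phi$ gives the last property in (6.4), and also $e_i^h\to e_i$.

*Step 2: superposition.* If $D=\{0\}$, we take $u$ and $v$ themselves. Otherwise let $z_1,\dots,z_d$ be an orthonormal basis of $D$, and let $0<\delta<1$. Below, $c$ denotes constants independent of $\delta$ and $\varepsilon$.

By (6.2), we can successively choose mutually orthogonal pairs $(m^k,m'^k)$, of norms at most $\delta$, with

$$\sum_im_i^ke_i=0,\qquad\sum_jm_j'^ke'_j=0,\qquad|S(m^k,m'^k)-z_k|\le\delta.$$

For $\theta=\sum\theta_kz_k$, set $m(\theta):=\sum\theta_km^k$ and $m':=\sum m'^k$. Then $|S(m(\theta),m')-\theta|\le c\delta$.

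Take a finite set of switches that contains the supports of all $m^k$ and whose vectors $e_i$ span $L$. On this set, choose numbers $\alpha_i>\max_\theta|m_i(\theta)|$ with $\|\alpha\|_w\le c\delta$, and put $h_i:=\varepsilon\alpha_i$.

The maps $x\mapsto\sum x_ie_i^{h_i}$ take values in $L$ and converge, as $\varepsilon\to0$, to a surjection onto $L$. Hence the orthogonal projections $m^\varepsilon(\theta)$ of $m(\theta)$ onto their kernels converge to $m(\theta)$, uniformly in $\theta$. Define

$$p_\theta:=\sum_ip_i^{h_i}(\varepsilon m_i^\varepsilon(\theta);\cdot),\qquad\mu_\theta:=u+p_\theta.$$

Fewer than $N^2$ switches share a point, and for small $\varepsilon$ the supports belonging to different points are disjoint. Thus $\mu_\theta\in\mathcal U$. By (6.4),

$$|(\Phi(p_\theta,v),\ell(p_\theta))|\le c\sum_iw(s_i)h_i^2\le c\delta^2\varepsilon^2.$$

We construct $\nu_*=v+q$ from $m'$ in the same way, and obtain the same estimate for $(\Phi(u,q),\ell'(q))$.

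It remains to consider $\Phi(p_\theta,q)$. If $(s_i,t_j)\notin\Gamma$, then by the continuity of $G$ the pair $(i,j)$ contributes

$$\varepsilon^2m_i(\theta)m_j'G(s_i,t_j,d_i,d_j')+o(\varepsilon^2).$$

Since $s_i\notin Z$ and $t_j\notin Z'$, each switch occurs in a uniformly bounded number of pairs with $(s_i,t_j)\in\Gamma$. By the Cauchy-Schwarz inequality, the sum of $\alpha_i\alpha_j'$ over these pairs is at most $c\delta^2$. They therefore contribute at most $c\delta^2\varepsilon^2$, both to $\Phi(p_\theta,q)$ and to $\varepsilon^2S(m(\theta),m')$.

The left-hand side of (6.3) is thus at most $c\delta\varepsilon^2+o(\varepsilon^2)$. We choose first $\delta$ and then $\varepsilon$. ///

This concludes Part II.

### Part III.

We must distinguish the two sides of a point, so we use the classical split interval. Its elements are the *germs* $s^+$ ($0\le s<A$) and $s^-$ ($0<s\le A$). They are represented by short intervals $(s,s+\delta)$ and $(s-\delta,s)$, and $s$ is their *base*. For an open interval $I$, let $\hat I$ be the set of germs represented by subintervals of $I$. These sets are a basis of open and closed sets for a compact Hausdorff topology.

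Fix $\lambda\in D^\perp$ and modes $a\ne\bar a$, $b\ne\bar b$. Put

$$k(s,t):=\lambda\cdot G(s,t,\bar a-a,\bar b-b).$$

Let $C$ be the closed set of germs such that both $a$ and $\bar a$ are present on every representing interval. Define $C'$ likewise from $b,\bar b$.

Fix a test as in Lemma 6.2. We call a germ *ordinary* if its base is outside $Z$, is not an accumulation point of $E$, and has a neighborhood on which $w$ is bounded. All but finitely many germs are ordinary.

<u>Lemma 6.4.</u> There is a finite-dimensional space $\mathcal W$ of subanalytic functions of $t$ with the following property. For every ordinary $\sigma\in C$, with base $s$, there is one $g\in\mathcal W$ such that $k(s,\cdot)=g$ near every ordinary $\tau\in C'$. The same holds with the variables interchanged.

Proof: Extend the restriction of $\lambda\cdot S$ to $M_0\times M_0'$ to a bounded form on the Hilbert completions of $M,M'$. The difference between $\lambda\cdot S$ and this form vanishes on $M_0\times M_0'$, so it has finite rank. Thus

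$$\lambda\cdot G(s_i,t_j,d_i,d_j')=\beta_{ij}+\zeta_{ij}\qquad\text{--- (6.5)}$$

where $\sum_i\beta_{ij}^2/w(s_i)<\infty$ for every $j$, and the rows of $\zeta$ span a finite-dimensional space.

Let $\sigma\in C$ be ordinary. By (C) and the pigeonhole principle, $\bar a-a$ is a sum of vectors, each of which is the common direction of a sequence of distinct switches tending to $\sigma$. Along such a sequence $\beta_{ij}\to0$, for every $j$. Hence the function

$$r_\sigma(j):=\lim_{x\to\sigma}\lambda\cdot G(x,t_j,\bar a-a,d_j')$$

belongs to the row space of $\zeta$. Choose finitely many ordinary $\sigma_l\in C$, with bases $x_l$, whose functions $r_{\sigma_l}$ span all the $r_\sigma$. Let $\mathcal W$ be the span of the functions $k(x_l,\cdot)$.

Write $r_\sigma=\sum c_lr_{\sigma_l}$. The vertical lines through $s$ and the $x_l$ meet $\Gamma$ in finite sets. Therefore the subanalytic function

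$$f(t,d'):=\lambda\cdot\Big[G(s,t,\bar a-a,d')-\sum_lc_lG(x_l,t,\bar a-a,d')\Big]$$

vanishes at $(t_j,d_j')$ for all but finitely many switches $j$.

If $\tau\in C'$ is ordinary, then $\bar b-b$ is a sum of directions $d'$, each of which occurs at switches accumulating at $\tau$. By (S1), each of these functions $f(\cdot,d')$ vanishes near $\tau$. So does their sum $f(\cdot,\bar b-b)$. ///

A function *has finite rank* if it is a finite sum of products $f(s)g(t)$ with subanalytic factors.

<u>Lemma 6.5.</u> Let $\sigma_*$ and $\tau_*$ be non-isolated points of $C$ and $C'$. There are representing intervals $I,I'$ and a function $F$ of finite rank with the following property. Every point of $(C\cap\hat I)\times(C'\cap\hat I')$, other than $(\sigma_*,\tau_*)$, is represented by a rectangle on which $k=F$ almost everywhere.

Proof: After translations and reflections, $\sigma_*=\tau_*=0^+$. We take $I=I'=(0,\delta)$, and decrease $\delta$ finitely many times. We may assume that all germs with base in $(0,\delta]$ are ordinary, and that the elements of $\mathcal W$ are analytic on $(0,\delta)$. Let $g_1,\dots,g_r$ be a basis of their restrictions to that interval.

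Let $\sigma\in C$ have base $s\in(0,\delta)$. The identity $k(s,\cdot)=g$ of Lemma 6.4 holds on intervals that accumulate at $0^+$, so by (S1) it holds near $0^+$.

The set of all $s$ for which $k(s,\cdot)$ agrees near $0^+$ with some combination $\sum c_lg_l$ is subanalytic, and it accumulates at $0^+$. It therefore contains an interval starting at $0$. The coefficients $c_l(s)$ are unique, hence subanalytic. Thus

$$F(s,t):=\sum_lc_l(s)g_l(t)$$

has finite rank and is analytic on a smaller open square. For $(\sigma,\tau)\in C\times C'$ near the corner, with bases $s>0$ and $t\ge0$, we have $k=F$ on a short open vertical segment issuing from $(s,t)$ toward the side $\tau$.

By symmetry, there is an analytic function $F'$ on the same square that agrees with $k$ on the corresponding horizontal segments, for $s\ge0$ and $t>0$.

Let $Y,Y'$ be the subsets of the square on which $k=F$ and $k=F'$, respectively. Keeping these sets fixed, decrease $\delta$ so that $(0,\delta]$ contains no critical coordinate of $\partial Y$ or $\partial Y'$. Each relevant vertical or horizontal line then meets these boundaries in a finite set. After shortening, the vertical segments lie in the interior of $Y$, and the horizontal segments in the interior of $Y'$.

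Since $C'\cap\hat I'$ is infinite, we can choose $(\sigma,\tau)$ with $s,t>0$ and $(s,t)\notin\partial Y\cup\partial Y'$. This point is interior to both sets. By analyticity, $F=F'$, and so $Y=Y'$.

Now take any $(\sigma,\tau)\ne(0^+,0^+)$ in the stated set. A small representing rectangle either misses $\partial Y$, or is divided in two by a monotone arc issuing from $(s,t)$. The second case can occur only if $s,t>0$. In both cases, each part borders on one of our segments, which lie in the interior of $Y$. Hence each part is contained in $Y$. ///

For a frame, let $\mathcal N$ be the union of the cells on which both $a$ and $\bar a$ are present. Define $\mathcal N'$ likewise. These sets shrink under refinement.

<u>Lemma 6.6.</u> After a refinement, $k$ agrees almost everywhere on $\mathcal N\times\mathcal N'$ with a function of finite rank that has bounded factors.

Proof: We first claim that each point $(\sigma_*,\tau_*)\in C\times C'$ has a neighborhood $\hat I\times\hat I'$ for which there are:

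- open sets $O\subset\hat I$ and $O'\subset\hat I'$, containing $(C\cap\hat I)\setminus\{\sigma_*\}$ and $(C'\cap\hat I')\setminus\{\tau_*\}$;
- a function $F$ of finite rank, such that $k=F$ almost everywhere near each point of $O\times O'$.

If $\sigma_*$ is isolated in $C$, we take $O$ empty; the case of isolated $\tau_*$ is symmetric. Otherwise we use Lemma 6.5. Let $\mathcal O$ be the open set of points of $\hat I\times\hat I'$ near which $k=F$ almost everywhere.

Write $(C\cap\hat I)\setminus\{\sigma_*\}$ as a union of compact sets $C_l$, $l\ge1$, and do the same for $C'$. By compactness, there are open sets $P_l\supset C_l$, $T_l\supset C\cap\hat I$, and their primed counterparts, such that $P_l\times T_l'$ and $T_l\times P_l'$ lie in $\mathcal O$. Set

$$O:=\bigcup_l(P_l\cap T_1\cap\dots\cap T_l),\qquad O':=\bigcup_l(P_l'\cap T_1'\cap\dots\cap T_l').$$

The product of the $l$-th and $j$-th sets in these unions lies in $P_l\times T_l'$ if $l\le j$, and in $T_j\times P_j'$ if $j\le l$. This proves the claim.

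Cover $C\times C'$ by finitely many such neighborhoods $\hat I_p\times\hat I_p'$. Their union contains a product $\Omega\times\Omega'$ of open sets $\Omega\supset C$, $\Omega'\supset C'$. Remove from $\Omega$ the closed sets $\hat I_p\setminus O_p$, and do the same for $\Omega'$. The new $\Omega$ still contains all but finitely many points of $C$.

Apart from these exceptions, every germ is represented by an interval $J$ such that either $\hat J\subset\Omega$ or one of $a,\bar a$ is not present on $J$. Every compact interval that avoids the bases of the exceptions is a finite union of such intervals and points. We can therefore refine the frame so that $\hat J\subset\Omega$ for every cell $J\subset\mathcal N$. We also add the endpoints of all $I_p$, and we proceed in the same way for $t$.

Every product of cells in $\mathcal N\times\mathcal N'$ now lies in some $I_p\times I_p'$, and for every such $p$ we have $k=F_p$ almost everywhere on it. Patching the finitely many $F_p$ along a finite rectangular grid gives a function of finite rank.

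Finally, take a representation $k=\sum f_lg_l$ on $\mathcal N\times\mathcal N'$ with the fewest terms. The $g_l$ are then linearly independent modulo null functions. Evaluating at suitable points $t_j$ expresses each $f_l$, almost everywhere on $\mathcal N$, as a combination of the bounded functions $k(\cdot,t_j)$. The same argument applies to the $g_l$, so we may truncate the factors. ///

This concludes Part III.

### Part IV.

Choose a frame for which $\dim D$ is least. By Lemma 6.2, refinements no longer change $D$. Refine so that Lemma 6.6 holds for all choices of modes and all $\lambda$ in a basis of $D^\perp$.

Choose $u_0\in\mathcal U$ and $v_0\in\mathcal U'$, equal to a single mode on each cell. For $\mu\in\mathcal U$, $\nu\in\mathcal U'$,

$$\Phi(\mu,\nu)=\Phi(\mu-u_0,\nu-v_0)+\Phi(\mu,v_0)+\Phi(u_0,\nu)-\Phi(u_0,v_0)\qquad\text{--- (6.6)}$$

On a cell where $u_0=a$, we have $\mu-u_0=\sum\mu_{\bar a}(\bar a-a)$, the sum being over the other modes present. By Lemma 6.6, the projection $\pi$ of the first term in (6.6) is a finite sum of products of moderate functionals of $\mu$ and of $\nu$. The second and third terms are moderate functionals, by Lemma 6.1. Hence there are moderate functionals $\ell,\ell'$ such that, on $\mathcal U\times\mathcal U'$,

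$$\ell(\mu)=\ell(u),\ \ \ell'(\nu)=\ell'(v)\quad\Longrightarrow\quad\pi\Phi(\mu,\nu)=\pi\Phi(u,v)\qquad\text{--- (6.7)}$$

This implication persists under refinement. Refine so that the coefficients of $\ell,\ell'$ are locally Lipschitz outside $E,E'$. Among all further refinements, take one for which $\dim\ell(\mathcal U)+\dim\ell'(\mathcal U')$ is least.

We claim that $\ell(u)$ is in the relative interior of $\ell(\mathcal U)$. Otherwise, some scalar combination $\int g(s,\mu(s))ds$ of the components of $\ell$ is nonconstant on $\mathcal U$ and is minimized by $u$. Then, almost everywhere, $u(s)$ minimizes $g(s,\cdot)$ over the modes present on its cell.

Refine so that every difference $g(\cdot,a)-g(\cdot,\bar a)$ has constant sign on each cell. All modes present on a new cell are minimizers throughout that cell. The combination is therefore constant on the new class $\mathcal U$, and the dimension drops. This contradiction proves the claim, and the same argument applies to $\ell'(v)$.

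Let $\Xi,\Xi'$ be the linear spaces parallel to the affine hulls of $\ell(\mathcal U),\ell'(\mathcal U')$. By taking simplices around $\ell(u)$ and $\ell'(v)$, we find $r\in(0,1)$ and affine families $\mu^\xi\in\mathcal U$, $\nu^{\xi'}\in\mathcal U'$, defined on the balls of radius $r$ in $\Xi,\Xi'$, such that

$$\ell(\mu^\xi)=\ell(u)+\xi,\qquad\ell'(\nu^{\xi'})=\ell'(v)+\xi'.$$

Put $c_0:=4AB\sup|G|$. Apply Lemma 6.3 with $\rho=c_0+1$ and $\eta=r/2$, and fix a small $\varepsilon<1$. Define

$$\mu:=(1-\varepsilon^2)\mu_\theta+\varepsilon^2\mu^\xi,\qquad\nu:=(1-\varepsilon^2)\nu_*+\varepsilon^2\nu^{\xi'}.$$

Then $|\Phi(\mu,\nu)-\Phi(\mu_\theta,\nu_*)|\le c_0\varepsilon^2$.

We now pass to ordinary controls. Cut the cells by a uniform grid of mesh $h$. On each resulting interval $J$, let $\tilde u$ run through the modes in a fixed order, staying in mode $a$ for a length $\int_J\mu_a$. The function $\tilde u$ is sparsely switching, belongs to $\mathcal U$, and depends $L^1$-continuously on $\mu$. Define $\tilde v$ from $\nu$ in the same way.

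Over every interval, the integral of each component of $\tilde u-\mu$ is at most $2h$ in absolute value. Approximating $G$ and the coefficients of $\ell,\ell'$ in $L^1$ by step functions, we see that $\Psi(\tilde u,\tilde v)-\Psi(\mu,\nu)\to0$ uniformly as $h\to0$. Fix $h$ so that this difference is at most $\eta\varepsilon^2$.

Consider the continuous map

$$(\theta,\xi,\xi')\mapsto(\theta,\xi,\xi')-\varepsilon^{-2}\big((1-\pi)[\Phi(\tilde u,\tilde v)-\Phi(u,v)],\ \ell(\tilde u)-\ell(u),\ \ell'(\tilde v)-\ell'(v)\big).$$

It takes values in $D\times\Xi\times\Xi'$. By (6.3) and the estimates above, its first component has norm at most $c_0+2\eta\le\rho$, and each of the other two has norm at most $2\eta=r$. It therefore maps the product of the three closed balls into itself, and by Brouwer's theorem it has a fixed point.

At the fixed point, the $D$-components of $\Phi(\tilde u,\tilde v)$ and $\Phi(u,v)$ agree, and so do the values of $\ell$ and $\ell'$. By (6.7), the $D^\perp$-components agree as well. Thus $\Phi(\tilde u,\tilde v)=\Phi(u,v)$, which proves Theorem 4.2. ///
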